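# Γ-Convergence of Free Discontinuity Regression

Claude

*Autonomous unpublished manuscript*

### A Short Proof, With a Corrected Statement

**Abstract.** Free Discontinuity Regression estimates a regression surface with unknown jumps by minimizing a discretized convex relaxation of the Mumford–Shah functional. The main statistical theorem of Gunsilius and Van Dijcke states that the empirical objective Γ-converges almost surely under random design and mixing noise. We give a short, self-contained proof. Eliminating one dual variable reduces the theorem to convergence in mean of the two plug-in estimators, which follows from Chebyshev's inequality. The proof needs no exponential inequality, no stationarity and no analysis of traces, and it supplies the upper bound that the original argument omits. The printed statement is false in some borderline cases, which we identify by counterexamples.

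## 1 Introduction

A regression surface with unknown jumps can be estimated by smoothing and segmenting it at the same time. Gunsilius and Van Dijcke (2023), henceforth GVD, do this with the convex lifting of the Mumford–Shah functional (Alberti et al., 2003; Pock et al., 2009). They call the method *Free Discontinuity Regression* (FDR). Their Theorem 2, the almost sure Γ-convergence of the empirical objective, connects the computed estimator to the population problem. It is the subject of this paper.

Our proof rests on two observations. First, a lifted function of finite energy decreases from 1 to 0 along each vertical line. Its vertical derivative therefore has Lebesgue measure as its horizontal marginal. The data enter the objective only through integrals against this derivative, so their values on the jump set are irrelevant and convergence in mean suffices.

Second, a few bad blocks of observations can lower an average of nonnegative variables only slightly. Chebyshev's inequality thus gives uniform lower bounds on all local averages. Control of the total mass turns these into convergence in mean. Table 1 compares the two arguments.

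**Table 1: Comparison of the Proofs**

| Step | GVD | This paper |
|---|---|---|
| Test fields | Rescaled to restore both constraints | Averaged, with no correction |
| Jump set | Limits of the histogram along traces | Not needed |
| Histogram | Two exponential inequalities, tuned block lengths | Lemma 1 |
| Density | A theorem of Irle (1997) | Lemma 1 and Chebyshev's inequality |
| Recovery sequence | Energy not estimated | Energy estimated by convexity |

The printed theorem cannot be proved verbatim, because it is false without some further conditions. Chiefly, the regression function and the density must be continuous almost everywhere, and the fidelity parameter must have a finite limit. Section 3.2 lists every difference from the printed statement. GVD's identification result, their Theorem 1, is also false as printed. Section 3.3 proves a weaker substitute, which the main proof does not use.

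We draw on several literatures. The closest earlier result is that of Caroccia et al. (2020), for the nonconvex functional on independent samples. Testing against smooth fields for the lower bound is the strategy of GVD and of Chambolle and Pock (2021). Reading a lifted function as a family of probability measures is standard (Vogt et al., 2020). Smoothing before sampling is familiar from dynamical optimal transport (Carrillo et al., 2019; Lavenant, 2019). Our blocking argument is a one-sided form of the median-of-means device (Nemirovsky and Yudin, 1983; see Lovas and Tukora, 2026, for mixing data). The passage from lower bounds to convergence in mean is Scheffé's (1947). The rounding argument for the total mass is Etemadi's (1981); compare Irle (1997) for kernel estimators.

## 2 Free Discontinuity Regression

This section sets up the population problem. Further notation is collected in Appendix A.

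### 2.1 Regression framework

We observe
$$Y_i=f(X_i)+\varepsilon_i,\qquad \mathbb E[\varepsilon_i\mid X_i]=0,$$
where $f$ is bounded and Borel. As in GVD's proofs, the regressors and the lifted variable are scaled to the unit cube. Put $\mathcal X=(0,1)^d$ and $\Omega=\mathcal X\times\mathbb R$. Each $X_i$ has the Borel density $w$ on $\mathcal X$ (their $f_X$), with $0<c\le w\le 1/c$.

### 2.2 The Convexified Functional

Let $\mathcal C$ consist of the functions $v:\Omega\to[0,1]$ with $v=1$ for $t<0$, $v=0$ for $t>1$, and $|Dv|(\Omega)<\infty$. GVD's class $C$ is the subclass with no Cantor part.

Fix $\lambda,\nu\ge0$ and a bounded representative $\tilde f$ of $f$. GVD take a convex combination of the two traces on the discontinuity set $S_f$. Let $\tilde K$ be the set of fields $p=(q,p^t)\in C_0(\Omega;\mathbb R^d\times\mathbb R)$ such that, everywhere,
$$p^t\ge \frac{|q|^2}{4w}-\lambda w\,(t-\tilde f)^2, \tag{1}$$
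$$\Big|\int_{t_1}^{t_2}q(x,t)\,dt\Big|\le\nu\quad\text{for all }t_1,t_2. \tag{2}$$
The population objective is $\tilde E(v)=\sup_{p\in\tilde K}\int p\cdot Dv$.

Call a bounded Borel field $q$ *admissible* if it satisfies (2). Call $v\in\mathcal C$ *monotone* if $\mu_v:=-D_tv\ge0$. In that case $\mu_v$ is a probability measure on $\mathcal X\times[0,1]$ whose $x$-marginal is Lebesgue measure. For monotone $v$, define
$$\Phi_w(v,q)=\int q\cdot D_xv-\int\frac{|q|^2}{4w}\,d\mu_v,\qquad R_w(v)=\sup_q\Phi_w(v,q),\qquad G(v)=\int w\,(t-f)^2\,d\mu_v,$$
with the supremum over admissible $q\in C_c^\infty(\Omega;\mathbb R^d)$. Set $F=R_w+\lambda G$ on monotone functions and $F=+\infty$ on the rest of $\mathcal C$.

**Proposition 1.** *If $\tilde f$ and $w$ are continuous at almost every point, then $\tilde E=F$ on $\mathcal C$.*

In particular, the weight that GVD assign to the two traces does not affect $\tilde E$.

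## 3 Statistical Properties

We state a deterministic convergence result, then the statistical theorem, and then its consequence for minimizers. The proofs are in Appendix B.

### 3.1 The Empirical Estimator and Convergence

Divide $\mathcal X$ into cells $Q$ of side $1/N$ with centers $x_Q$, where $N=N(n)\to\infty$. Divide $\mathcal X\times(0,1]$ into cubes of the same side. On $Q$, let $\hat f$ be the mean of the $Y_i$ with $X_i\in Q$, or zero if there are none, and let
$$\hat w=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{X_i-x_Q}{h}\Big),\qquad h=h(n)\to0.$$

Let $\tilde C_N$ consist of the $v\in\mathcal C$ that are constant on cubes, equal to 1 on the bottom layer and equal to 0 on the top layer. Write $D_Nv=(D_N^xv,D_N^tv)$ for the forward difference quotients, set to zero when the forward neighbor is outside the grid. Put $t_N=\lceil Nt\rceil/N$.

The set $\hat K_n$ consists of the fields that are constant on cubes and satisfy (1)–(2) with $(\hat w,\hat f,t_N,\lambda_n)$ in place of $(w,\tilde f,t,\lambda)$. Where $\hat w=0$, we read (1) as $q=0$ and $p^t\ge0$. The empirical objective, normalized by the volume of a cube, is
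$$\hat E_n(v)=\sup_{p\in\hat K_n}\int p\cdot D_Nv\,dx\,dt\qquad(v\in\tilde C_N),$$
and $\hat E_n=+\infty$ off $\tilde C_N$.

Since $p^t$ is unbounded above, $\hat E_n(v)=+\infty$ unless $v$ is monotone. For monotone $v$, the best $p^t$ gives equality in (1). Writing $\hat\mu_v=-D_N^tv\,dx\,dt$, we obtain $\hat E_n=\hat R_n+\lambda_n\hat G_n$, where
$$\hat R_n(v)=\sup_q\Big\{\int q\cdot D_N^xv-\int\frac{|q|^2}{4\hat w}\,d\hat\mu_v\Big\},\qquad \hat G_n(v)=\int\hat w\,(t_N-\hat f)^2\,d\hat\mu_v.$$
Here $q$ is admissible and constant on cubes. The measure $\hat\mu_v$ also has Lebesgue $x$-marginal.

**Proposition 2.** *Let $\lambda_n\to\lambda<\infty$. Let $\hat w\ge0$ and $\hat f$ be any sequences of functions, constant on cells, such that*
$$\int|\hat w-w|\to0,\qquad \int\hat w\,(\hat f-f)^2\to0,\qquad \liminf_n\inf_A\hat w>0\ \text{ for each compact }A\subset\mathcal X. \tag{3}$$
*Then $\hat E_n$ Γ-converges to $F$ on $\mathcal C$ in the weak\* topology.*

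To obtain (3) from data, we impose the following conditions.

**Assumption 1.**

1. The sequence $(X_i,\varepsilon_i)$ is $\alpha$-mixing, with $\alpha(u)=O(u^{-s})$ for some $s\ge2$.
2. $N^d+h^{-d}=O(n^\gamma)$ for some $\gamma<s/(s+1)$.
3. $\sup_i\mathbb E\,e^{a|\varepsilon_i|}<\infty$ for some $a>0$.
4. The kernel satisfies $\int K=1$, $K(\theta u)\ge K(u)$ for $0\le\theta\le1$, and $0\le K(u)\le M(1+|u|)^{-d-\rho}$ for some $M,\rho>0$.

**Theorem 1.** *Let Assumption 1 hold and let $\lambda_n\to\lambda<\infty$.*

*(a) If $w$ is continuous almost everywhere, or if $\inf_nNh>0$, then almost surely (3) holds and $\hat E_n$ Γ-converges to $F$ on $\mathcal C$ in the weak\* topology.*

*(b) If $w$ and $\tilde f$ are continuous almost everywhere, this limit is $\tilde E$.*

Part (b) is the conclusion of GVD's Theorem 2. The exceptional event does not depend on $\lambda_n$, which may therefore be chosen from the data.

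Write $1_f=\mathbf 1\{t<f(x)\}$. Given a minimizer $\hat v_n$ of $\hat E_n$, the FDR estimator is $\hat u_n(x)=\sup\{t:\hat v_n(x,t)>1/2\}$.

**Corollary 1.** *Suppose that (3) holds and $\nu>0$.*

*(a) If $\lambda_n\to\lambda<\infty$, then $(\hat v_n)$ is relatively compact in $L^1$, and each limit point minimizes $F$.*

*(b) If $0\le f\le1$ and $\lambda_n\to\infty$ at any rate, then $\hat v_n\to1_f$ and $\hat u_n\to f$ in $L^1$.*

### 3.2 Relation to the Original Statement

GVD's Assumption 3 gives $N^d=O(n^m)$ and $s>2/(1-m)$. Hence $s>2$ and $m<s/(s+1)$. It also gives $\sum_nn^{-2}h(n)^{-d(1+1/l)}<\infty$ for some $0<l<s$. If $h$ is nonincreasing, the tail of this series from $n$ is at least $h(n)^{-d(1+1/l)}/n$, so $h^{-d}=O(n^{l/(l+1)})$. We read their exponential moment condition as uniform in $i$, as their proof requires.

Their assumptions then imply Assumption 1. We use neither their stationarity condition nor $f\in SBV$. There are four remaining differences.

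1. **Continuity.** GVD state that their Assumption 2 makes $\overline{S_f}$ agree with $S_f$ up to an $\mathscr H^{d-1}$-null set. This would make $\tilde f$ continuous almost everywhere, but the implication is false. Neither continuity hypothesis in Theorem 1(b) can be dropped (Example 1).
2. **The penalty.** The set $\tilde K$ contains a number $\lambda$, which we take to be $\lim\lambda_n$. GVD also allow $\lambda_n\to\infty$ with $\lambda_n=o(N)$. The lower bound then holds for every finite $\lambda$, by monotonicity, but the upper bound can fail (Example 2). Corollary 1(b) gives consistency in this regime.
3. **The bandwidth.** For non-monotone $h$, their summability condition is insufficient (Example 3).
4. **The domain.** GVD set the limit equal to $+\infty$ outside $C$, although their proof considers only $v\in C$. Theorem 1 covers all of $\mathcal C\supset C$. The limit can be finite outside $C$, for instance when $1-v$ is the Cantor function of $t$.

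### 3.3 Identification

Let $\Gamma_f$ be the support of $|D1_f|$, that is, the closed graph of $f$ with its jumps filled in. GVD's Theorem 1 asserts that, as $\lambda\to\infty$, the gradients of population minimizers vanish and their jump sets converge to $\Gamma_f$ in Hausdorff distance. Example 1 refutes the second assertion. The following weaker statement holds.

**Proposition 3.** *Let $\nu>0$. Let $f\in SBV(\mathcal X;[0,1])$ satisfy $\int|\nabla f|^2+\mathscr H^{d-1}(S_f)<\infty$ and be continuous off a closed null set $Z$. Let $v_\lambda$ minimize $F$ over $C$ or over $\mathcal C$. Then, as $\lambda\to\infty$:*

*(a) $\|v_\lambda-1_f\|_1=O(\lambda^{-1/2})$.*

*(b) $\liminf|Dv_\lambda|(U)>0$ for every open $U$ that meets $\Gamma_f$.*

*(c) $|Dv_\lambda|(U)\to0$ for every compact $U\subset\Omega$ that misses $\Gamma_f\cup(Z\times\mathbb R)$.*

*In particular, $\nabla v_\lambda\to0$ in measure.*

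## 4 Counterexamples

Each example satisfies GVD's Assumptions 1–3. The observations are independent, with standard normal errors independent of the design.

**Example 1 (dense discontinuities).** Let $d=2$ and $\inf Nh>0$. Let $U\subset\mathcal X$ be a dense union of open discs with disjoint closures, summable radii and $|U|<1$. Take $w=1$, with $f=3/4$ on $U$ and $f=1/4$ elsewhere.

Then $f\in SBV$, $\nabla f=0$, and $S_f$ is the union of the circles up to an $\mathscr H^1$-null set. Every ball centered outside $U$ contains an arc of a circle. Thus $S_f$ has positive length near each of its points, and $f$ is constant on any set at positive distance from $S_f$. This verifies GVD's Assumption 2.

Let $v=\mathbf 1\{t<3/4\}$. Each $p\in\tilde K$ has $p^t(x,3/4)\ge0$ on $U$, and hence on $\mathcal X$ by continuity. So $\tilde E(v)=0$, whereas the Γ-limit is $F(v)=\lambda(1-|U|)/4$. Moreover, $v$ minimizes the population objective for every $\lambda$, but its jump set stays at Hausdorff distance $1/2$ from $\Gamma_f$.

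For the density, take instead $f=1/4$, with $w=1/2$ on $U$ and $w$ constant elsewhere. The same reasoning gives $\tilde E(v)\le\lambda/8$, while $F(v)=\lambda/4$.

**Example 2 (diverging penalty).** Take $d=1$, $w=1$, $f=1/2$, $\nu>0$ and a Gaussian kernel. Let $h=n^{-1/3}$, $N=\lceil n^{0.9}\rceil$ and $\lambda_n=n^{1/2}$. By Lemma 1 in Appendix B, eventually $\hat w\ge1/4$ everywhere.

Suppose that $\hat E_n(v)\le M$, and put $u=\int_0^1v\,dt$. Jensen's inequality gives $\|u-\hat f\|_1=O(n^{-1/4})$. The test field $q=\nu\operatorname{sign}D_N^xv$ shows that $u$ has variation $O(1)$. The mean absolute difference between neighboring values of $\hat f$ is therefore $O(n^{-1/4})$.

However, given the design, these values are independent normal averages of about $n^{0.1}$ observations each. That mean difference is thus of order $n^{-0.05}$ with probability tending to one. Hence $\min\hat E_n\to\infty$ in probability, although $\tilde E(1_f)=0$ for every $\lambda$.

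**Example 3 (erratic bandwidth).** Take $d=1$, $w=1$, $f=1/2$, $\lambda>0$ and $K=\mathbf 1_{[-1/2,1/2]}$. Let $h=n^{-1/3}$ except at $n_j=2^{2^j}$. Along $n_j$, let $N$ and $nh$ diverge so slowly that $nhN\le\frac12\log j$. The summability condition holds with $l=2$.

At stage $n_j$, the kernel windows have total length at most $(\log j)/(2n_j)$. The observations with $n_{j-1}<i\le n_j$ all miss them with probability at least $1/j$ for large $j$, and these events are independent. The earlier observations hit them with summable probability. By the two Borel–Cantelli lemmas, $\hat w\equiv0$ infinitely often. At those $n$, the objective vanishes on every monotone grid function.

## 5 Conclusion

The empirical FDR objective converges whenever the plug-in estimators satisfy (3). Under polynomial mixing, (3) follows from variance bounds. The limit depends on the regression function only up to null sets, and the estimator is $L^1$-consistent for every diverging fidelity parameter.

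**Outlook.** We do not know whether the jump sets of population minimizers converge in Hausdorff distance when $S_f$ is essentially closed. One obstacle is that minimizers of the lifted problem need not be indicator functions. Carioni and Patrini (2026) show this for the planar problem with crack-tip boundary data.

## Appendix A: Mathematical Notation and Definitions

The letter $M$ denotes constants that may change from line to line. Weak\* convergence in $\mathcal C$ means $L^1$ convergence with bounded total variation. As in GVD, Γ-convergence means that $\liminf\hat E_n(v_n)\ge F(v)$ for every sequence $v_n\to v$ weak\*, and that for each $v$ some such sequence has $\limsup\hat E_n(v_n)\le F(v)$. For basic facts on $BV$, see Ambrosio et al. (2000).

The coefficient $\alpha(u)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $i$, all events $A$ determined by indices up to $i$, and all events $B$ determined by indices from $i+u$ on. If $\xi$ and $\xi'$ are bounded variables so determined, then $|\operatorname{Cov}(\xi,\xi')|\le4\alpha(u)\|\xi\|_\infty\|\xi'\|_\infty$ (Ibragimov, 1962). We write $P_nz=n^{-1}\sum_{i\le n}z(X_i,Y_i)$.

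**Admissible fields.** Condition (2) is preserved by translations, by restriction to a $t$-interval, and by convex combinations with weights depending on $x$. It is therefore preserved by mollification and by the usual product cutoffs. Consequently $\Phi_w(v,q)\le R_w(v)$ for every continuous admissible $q$, and for every admissible $q$ when $v$ is Lipschitz.

Averaging over grid cubes also preserves (2). At grid heights $t_1,t_2$, the new integral is an average of old ones. Between grid heights, it is affine in each endpoint.

**Passing to the limit.** Let monotone $v_n\to v$ in $L^1$, and let $\mu_n$ be $\mu_{v_n}$ or $\hat\mu_{v_n}$. Suppose that $a_n\to a$ in $L^1(\mathcal X)$ and that $\phi_n\to\phi$ uniformly, with $\phi$ continuous on $[0,1]^{d+1}$. Then
$$\int a_n(x)\phi_n(x,t)\,d\mu_n\to\int a(x)\phi(x,t)\,d\mu_v. \tag{4}$$
Indeed, integration or summation by parts shows that the probability measures $\mu_n$ converge to $\mu_v$ as distributions. This gives (4) when $a_n=a=b\in C_c(\mathcal X)$. Since the marginals are Lebesgue measure, replacing $a_n$ and $a$ by $b$ costs at most $M\|a_n-b\|_1+M\|a-b\|_1$.

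## Appendix B: Proofs

Sections B.1–B.3 contain the proof of Theorem 1.

### B.1 Proof of Proposition 1

If $v$ is not monotone, the fields $(0,\phi)$ with $\phi\ge0$ give $\tilde E(v)=\infty$. If $v$ is monotone, (1) gives $\tilde E(v)\le F(v)$.

Conversely, fix an admissible $q\in C_c^\infty$, and let $g$ be the right side of (1). It is bounded above, bounded on $\mathcal X\times[0,1]$, and nonpositive off $\operatorname{supp}q$. By the marginal property, it is continuous $\mu_v$-almost everywhere. The Lipschitz functions $g_j(z)=\sup_{z'}\{g(z')-j|z-z'|\}$ majorize $g$ and converge to it at its continuity points.

Take cutoffs $\chi_j\in C_c(\Omega;[0,1])$ that equal 1 on $\operatorname{supp}q$ and tend to 1. Then $(q,\chi_jg_j)\in\tilde K$. Dominated convergence gives $\tilde E(v)\ge\Phi_w(v,q)+\lambda G(v)$. ∎

### B.2 Proof of Proposition 2

By (3) and the Cauchy–Schwarz inequality, $\hat w\hat f^{\,j}\to wf^j$ in $L^1$ for $j=0,1,2$. Expanding the square and applying (4), we get $\hat G_n(v_n)\to G(v)$ whenever monotone $v_n\in\tilde C_N$ converge to $v$ in $L^1$. It remains to treat $\hat R_n$.

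*Step 1: the lower bound.* Let $v_n\to v$ in $L^1$. We may assume that the $v_n$ are monotone grid functions, so that $v$ is monotone. Fix an admissible $q\in C_c^\infty$. Its cube averages $q_N$ are admissible and converge to $q$ uniformly. Summation by parts gives
$$\int q_N\cdot D_N^xv_n=\int q\cdot D_N^xv_n\to\int q\cdot D_xv.$$
Choose a compact $A\subset\mathcal X$ such that $q_N$ vanishes off $A\times\mathbb R$ for large $N$. Applying (4) with $a_n=\mathbf 1_A/(4\hat w)$ and $\phi_n=|q_N|^2$ gives $\liminf\hat R_n(v_n)\ge\Phi_w(v,q)$. Now take the supremum over $q$.

*Step 2: the upper bound for smooth functions.* Suppose that $v$ is smooth on $[0,1]^{d+1}$, with $v(\cdot,0)=1$, $v(\cdot,1)=0$ and $\partial_tv<0$. Let $v_n\in\tilde C_N$ take the value $v\big((k-\mathbf 1)/(N-1)\big)$ on the cube indexed by $k\in\{1,\dots,N\}^{d+1}$. Then $v_n\to v$ in $L^1$ and $\limsup|Dv_n|(\Omega)\le\sqrt{d+1}\,|Dv|(\Omega)$.

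Write $\nabla v=(a,-b)$ and $D_Nv_n=(a_n,-b_n)$. On the top layer $D_Nv_n=0$, so test fields may be set to zero there. Below it, $a_n$ is bounded and $b_n=b+O(1/N)$. Also $a_n=a+O(1/N)$, except over cells that touch $\partial\mathcal X$.

Fix $\delta\in(0,1)$. Let $B_n$ be the union of those cells with $\{\hat w>(1+\delta)w\}$. By (3), $\int_{B_n}\hat w\to0$. For a test field $q$, put $q'=(1-\delta)\mathbf 1_{\mathcal X\setminus B_n}q$, which is admissible. We claim that, for large $n$ and below the top layer,
$$q\cdot a_n-\frac{b_n|q|^2}{4\hat w}\le q'\cdot a-\frac{b|q'|^2}{4w}+M(\delta+\mathbf 1_{B_n})\hat w, \tag{5}$$
where $M$ depends only on $v$.

Where $\hat w=0$, we have $q=0$ and there is nothing to prove. On $B_n$, the left side is at most $\hat w|a_n|^2/b_n\le M\hat w$. Off $B_n$, we have $(1-\delta)b/w\le(1-\delta^2)b/\hat w\le b_n/\hat w$ for large $n$. The left side therefore exceeds the first two terms on the right by at most
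$$q\cdot\big(a_n-(1-\delta)a\big)-\frac{\delta b_n|q|^2}{4\hat w}\le\frac{\hat w\,|a_n-(1-\delta)a|^2}{\delta b_n}\le M\delta\hat w.$$
This proves (5). Integrating and letting $n\to\infty$, then $\delta\to0$, gives $\limsup\hat R_n(v_n)\le R_w(v)$.

*Step 3: changing the weight.* Let $R_w(v)<\infty$, and let $w_j\to w$ in $L^1$ with $c\le w_j\le1/c$. We claim that $\limsup R_{w_j}(v)\le R_w(v)$.

Put $\tau=c^2/2$ and write $w=\tau w_j+(1-\tau)w_j'$. Then $w_j'\ge c/2$ and $w_j'\to w$ in $L^1$. Since $|q|^2/w$ is jointly convex in $(q,w)$,
$$\tau R_{w_j}(v)+(1-\tau)R_{w_j'}(v)\le R_w(v).$$
By (4), $\Phi_{w_j'}(v,q)\to\Phi_w(v,q)$ for each $q$, so $\liminf R_{w_j'}(v)\ge R_w(v)$. The claim follows.

*Step 4: smoothing.* Let $F(v)<\infty$. For $\eta\in(0,1/2)$, $\kappa=1-\eta$ and $z=(y,\sigma)\in(0,1)^{d+1}$, put
$$T_z(x,t)=\big(\kappa x+\eta y,\ (t-\eta\sigma)/\kappa\big),\qquad v^\eta=\kappa\int v\circ T_z\ \varphi(z)\,dz+\eta\,\ell.$$
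Here $\varphi\in C_c^\infty((0,1)^{d+1})$ is a probability density, and $\ell\in\mathcal C$ equals $1-t$ for $0\le t\le1$.

The integral is a rescaled mollification of $v$, equal to 1 at $t=0$ and to 0 at $t=1$. So $v^\eta$ satisfies the hypotheses of Step 2. Moreover, $v^\eta\to v$ in $L^1$ with bounded variation as $\eta\to0$.

For an admissible $q\in C_c^\infty$, the field $q^*=\kappa\,q\circ T_z^{-1}$, extended by zero, is admissible. Define $w_z(\kappa x+\eta y)=w(x)$, and $w_z=w$ on the rest of $\mathcal X$. A change of variables gives
$$\Phi_w(v\circ T_z,q)=\kappa^{1-d}\int q^*\cdot D_xv-\kappa^{-2-d}\int\frac{|q^*|^2}{4w_z}\,d\mu_v\le\kappa^{1-d}R_{w_z}(v).$$
The functional $\Phi_w$ is linear in its first argument, and $R_w(\ell)=0$. Hence $R_w(v^\eta)\le\kappa^{2-d}\sup_zR_{w_z}(v)$. Translations and dilations are continuous in $L^1$, so $\sup_z\|w_z-w\|_1\to0$. Step 3 now gives $\limsup_{\eta\to0}R_w(v^\eta)\le R_w(v)$. Step 2 and a diagonal choice produce a recovery sequence for $v$.

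If $F(v)=\infty$, any sequence converging weak\* to $v$ will do. One may take the cube averages of $v$, with the bottom and top layers reset to 1 and 0. ∎

### B.3 Proof of Theorem 1

By Propositions 1 and 2, it suffices to prove (3) almost surely. Put
$$\beta=1-\gamma(1+1/s)>0,\qquad \delta_n=(\log n)^{-5},\qquad L=(\log n)^2.$$

Suppose that $Z_i=z(X_i,Y_i)$ satisfies $0\le Z_i\le B$ and $\mathbb EZ_i\le M$, where $B\ge1$. Then $|\operatorname{Cov}(Z_i,Z_j)|\le M\min\{B,B^2|i-j|^{-s}\}$. Splitting the sum at lag $B^{1/s}$ gives, for every finite index set $I$,
$$\operatorname{Var}\sum_{i\in I}Z_i\le M|I|\,B^{1+1/s}. \tag{6}$$

**Lemma 1.** *For each $n$, let $\mathcal Z_n$ be a nonrandom family of $O(n^\gamma)$ functions with $0\le z\le Mn^\gamma$ and $\sup_i\mathbb Ez(X_i,Y_i)\le M$. Then there is a constant $M'$ such that almost surely, for all large $n$,*
$$P_nz\ge\mathbb EP_nz-M'\delta_n\qquad\text{for all }z\in\mathcal Z_n.$$

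*Proof.* Fix $z$. Split $\{1,\dots,n\}$ into $k=\lceil1/\delta_n\rceil$ consecutive blocks whose lengths differ by at most one. Call a block *bad* if its centered sum is below $-n/k^2$. By (6) and Chebyshev's inequality, this has probability at most $Mk^4n^{-\beta}$.

Let $J=\lceil s/\beta\rceil$. Among any $2J$ blocks, some $J$ are pairwise nonadjacent. By the definition of $\alpha$, the probability of at least $2J$ bad blocks is at most
$$k^J\big[(Mk^4n^{-\beta})^J+J\alpha(\lfloor n/k\rfloor)\big]\le Mn^{-s}(\log n)^M.$$
This is summable over $n$ and $z\in\mathcal Z_n$, because $s-\gamma>1$. So almost surely, for large $n$, every $z$ has fewer than $2J$ bad blocks.

Since $z\ge0$, a bad block has centered sum at least $-Mn/k$. The good blocks together contribute at least $-n/k$. Dividing the total by $n$ proves the lemma. ∎

The inequalities below hold almost surely for all large $n$.

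*Step 1: the histogram.* On a cell $Q$, put $\bar f=\mathbb E[f(X_1)\mid X_1\in Q]$, $\hat\pi=N^dP_n\mathbf 1_Q$ and $\pi=\mathbb E\hat\pi\ge c$. By Lebesgue's differentiation theorem, $\bar f\to f$ in $L^2$. Apply Lemma 1 to
$$z_Q^\pm(x,y)=N^d\,\mathbf 1_Q(x)\Big[1\pm\psi\Big(\frac{y-\bar f}{L}\Big)\Big],$$
where $\psi$ truncates to $[-1,1]$.

By the exponential moment bound and Borel–Cantelli, the truncation is eventually inactive for all $i\le n$. Its effect on the expectations decays faster than any power of $n$. Without truncation, both expectations equal $\pi$. The two signs therefore give
$$0\le\hat\pi\,|\hat f-\bar f|/L\le\hat\pi-\pi+M\delta_n.$$
In particular $\hat\pi\ge c/2$, so no cell is empty and $|\hat f-\bar f|\le L$. Since $\int\hat\pi=\int\pi=1$, integration gives $\int|\hat f-\bar f|\le ML\delta_n$. Thus $\int(\hat f-\bar f)^2\le ML^2\delta_n\to0$, and $\hat f\to f$ in $L^2$.

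*Step 2: the density.* Extend $w$ by zero. On $Q$,
$$\bar w:=\mathbb E\hat w=\int K(u)\,w(x_Q+hu)\,du\le1/c.$$
On any compact subset of $\mathcal X$, eventually $\bar w\ge c/2$. Also $\bar w\to w$ at continuity points of $w$, and at all Lebesgue points if $\inf Nh>0$. In either case of the theorem, $\bar w\to w$ in $L^1$.

Lemma 1, applied to the functions $h^{-d}K((x-x_Q)/h)$, gives $\hat w\ge\bar w-M\delta_n$. This proves the last condition in (3). Step 3 will show that
$$\int(\hat w-\bar w)\le M\delta_n. \tag{7}$$
These two one-sided bounds imply $\int|\hat w-\bar w|\le M\delta_n$, which proves the first condition. The second follows from
$$\int\hat w\,(\hat f-f)^2\le\frac1c\int(\hat f-f)^2+ML^2\int|\hat w-\bar w|\to0.$$

*Step 3: the total mass.* We have $\int\hat w=P_ng_{N,h}$, where
$$g_{N,h}(x)=(Nh)^{-d}\sum_QK\Big(\frac{x-x_Q}{h}\Big)\le M\big(1+(Nh)^{-d}\big),\qquad\int_{\mathbb R^d}g_{N,h}=1.$$
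The bound follows from the decay of $K$. If $\inf Nh>0$, then (7) is Lemma 1 applied to $M-g_{N,h}$.

In general, for $2^{j-1}<n\le2^j$, round $n$ up to a multiple $n'$ of $\lceil2^jj^{-5}\rceil$. Round $h(n)$ up to an integer power $h'$ of $1+j^{-5}$. This produces $O(j^{11})$ pairs $(n',h')$. For each pair, (6) gives
$$\sum_{N\le M2^{j\gamma}}\operatorname{Var}P_{n'}g_{N,h'}\le M2^{-j}\sum_{N\le M2^{j\gamma}}\big(1+(Nh')^{-d(1+1/s)}\big)\le M2^{-j\beta}.$$
Since $\sum_jj^{21}2^{-j\beta}<\infty$, Chebyshev's inequality and Borel–Cantelli show that eventually all these averages are within $j^{-5}$ of their means.

The function $h^dg_{N,h}$ is nondecreasing in $h$ and has integral $h^d$. As $w\le1/c$, it follows that $\mathbb Eg_{N,h'}(X_1)\le\mathbb Eg_{N,h}(X_1)+Mj^{-5}$. Therefore
$$\int\hat w\le\frac{n'h'^d}{nh^d}\,P_{n'}g_{N,h'}\le(1+Mj^{-5})\Big(\int\bar w+Mj^{-5}\Big).$$
This is (7), and the theorem is proved. ∎

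### B.4 Proof of Corollary 1

Fields supported in $\{-1<t<2\}$ with $|q|\le\nu/3$ are admissible. Testing with them gives
$$|Dv|(\Omega)\le M\big(1+R_w(v)\big). \tag{8}$$
For $u\in SBV(\mathcal X;[0,1])$, the flux formula of Alberti et al. (2003) states that $\mu_{1_u}=dx\otimes\delta_{u(x)}$ and
$$\int q\cdot D_x1_u=\int q(x,u)\cdot\nabla u\,dx+\int_{S_u}\Big(\int_{u^-}^{u^+}q\,dt\Big)\cdot n_u\,d\mathscr H^{d-1},$$
where $n_u$ is the unit normal to $S_u$. Hence
$$R_w(1_u)\le\int w|\nabla u|^2+\nu\mathscr H^{d-1}(S_u). \tag{9}$$

(a) The minimal energies are bounded, by Proposition 2. Test with $\nu D_N^x\hat v_n/|D_N^x\hat v_n|$, restricted to the cells inside a compact subset of $\mathcal X$. This bounds the variation of $\hat v_n$ locally. Since $0\le\hat v_n\le1$, compactness in $L^1$ follows.

Step 1 of B.2 uses only distributional derivatives. So each limit point has finite $R_w$, and lies in $\mathcal C$ by (8). Comparison with recovery sequences shows that it minimizes $F$.

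(b) Let $u:\overline{\mathcal X}\to[0,1]$ be smooth. By (9) and Proposition 2 with zero fidelity parameter, there are $v_n\to1_u$ with $\hat R_n(v_n)$ bounded. Then
$$\hat G_n(\hat v_n)\le\hat R_n(v_n)/\lambda_n+\hat G_n(v_n)\to\int w(u-f)^2.$$
Since $u$ is arbitrary, $\hat G_n(\hat v_n)\to0$. As $\hat w\hat f^{\,j}\to wf^j$ in $L^1$ for $j=0,1,2$, also $\int w(t_N-f)^2d\hat\mu_{\hat v_n}\to0$. Finally,
$$\tfrac12\|\hat u_n-f\|_1\le\|\hat v_n-1_f\|_1=\int|t_N-f|\,d\hat\mu_{\hat v_n}\to0.\qquad∎$$

### B.5 Proof of Proposition 3

By minimality and (9), $R_w(v_\lambda)+\lambda G(v_\lambda)\le R_w(1_f)<\infty$. Since $\|v_\lambda-1_f\|_1=\int|t-f|\,d\mu_{v_\lambda}$, this proves (a). By (8), the convergence is weak\*. Lower semicontinuity of the variation gives (b).

For (c), it suffices to treat a small open box $U=B\times I$, with $|I|\le1$, whose closure lies in $\Omega$ and misses $\Gamma_f\cup(Z\times\mathbb R)$. Then $\mu_{v_\lambda}(U)\le MG(v_\lambda)\to0$.

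Fix an admissible $q\in C_c^\infty$ and a cutoff $\zeta\in C_c(\mathcal X\setminus Z;[0,1])$ equal to 1 on $B$. Put
$$\chi=(1-|t-f(x)|/\eta)_+,\qquad q_1=(1-\zeta)q+\zeta\chi q.$$
The field $q_1$ is continuous and agrees with $q$ on $\Gamma_f$. For small $\eta$, it vanishes on $U$, and $\int|\chi q|\,dt\le\nu/2$. So $q_1+\phi$ is admissible for every $\phi\in C_c(U;\mathbb R^d)$ with $|\phi|\le\nu/2$. Taking the supremum over $\phi$ gives
$$\frac\nu2|D_xv_\lambda|(U)\le R_w(1_f)-\Phi_w(v_\lambda,q_1)+M\mu_{v_\lambda}(U).$$
By weak\* convergence and (4), the right side tends to $R_w(1_f)-\Phi_w(1_f,q)$. This can be made arbitrarily small by the choice of $q$, which proves (c). The last assertion follows because $\Gamma_f\cup(Z\times\mathbb R)$ is a closed null set. ∎
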